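# Attainable Rates for Time-Varying Coefficients in Deterministic Dynamic Models: Exact Series Tests Over All Continuous Covariates

Claude

*Autonomous unpublished manuscript*

Time-varying covariate effects in a differential equation are often estimated from one noisy trajectory. We determine which convergence rates a covariate path can make possible. The model is a scalar equation with a known smooth clearance function, an intercept, and at least one covariate. The coefficients have β bounded derivatives, the state is measured with Gaussian error at n random times, and the covariates are known continuous functions that do not depend on n. For nondecreasing $L_n\ge1$, some covariate path gives the rate $n^{-\beta/(2\beta+3)}L_n$ in root mean integrated squared error, or at almost every time, if and only if $\sum n^{-1}L_n^{-2-1/\beta}<\infty$. Some path gives this rate at every time if and only if $\sum n^{-1}L_n^{-1-1/\beta}<\infty$. The lower bounds are minimax bounds and hold for each covariate path. They are matched by sparse trains of pulses and an explicit two-stage estimator. We also find the exact tests for one prescribed time and, in integrated risk, for covariates of Sobolev order between 0 and 1.

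KEY WORDS: Input design; Minimax lower bound; Ordinary differential equation; Two-stage estimation; Varying-coefficient model.

## 1. INTRODUCTION

In studies of viral dynamics, the rate of change of viral load is written as production minus clearance. Production may depend on a covariate, such as the CD4+ T-cell count, through a coefficient that drifts during treatment. For this situation Chen and Wu (2008a) introduced the model

$$X'(t)=\sum_{l=1}^d a_l(t)Z_l(t)-g[X(t)],\qquad 0\le t\le 1,\tag{1}$$

with observations

$$Y_i=X(t_i)+\sigma(t_i)e_i,\qquad i=1,\dots,n.\tag{2}$$

Here $g$ is known, $\gamma=(Z_1,\dots,Z_d)^T$ is a continuous covariate path with $Z_1\equiv1$, and $\mathbf a=(a_1,\dots,a_d)^T$ is to be estimated. For coefficients with β derivatives, they reported the rate $n^{-\beta/(2\beta+1)}$ for two-stage local polynomial estimators.

Two obstacles stand in the way of that rate. First, if $d=1$ and $g=0$, then $a_1$ is the derivative of a regression function, and the optimal rate (Stone 1980) is only

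$$\varepsilon_n=n^{-\beta/(2\beta+3)}.$$

Second, their theorems invert the matrix $\gamma(t)\gamma(t)^T$, which has rank one. When $d\ge2$, a continuous covariate is nearly collinear with the intercept on every short interval, and only its small oscillations separate the coefficients. This raises the question of how well $\mathbf a$ can be estimated when the covariate is as favorable as a continuous function can be.

Earlier work does not answer this question. The theory of Chen and Wu (2008b) concerns a linear equation without covariates. Lian (2009) used several experiments, which turns the rank-one matrix into a sum. Minimax theory for varying-coefficient regression, such as that of Klopp and Pensky (2015), does not tie the covariates to one continuous path. Schötz and Siebel (2024) proved lower bounds for a different target, an unknown vector field. Closest in spirit is work on spatial confounding, where the roughness of a single covariate path is known to identify a constant slope (Bolin and Wallin 2024; Datta and Stein 2025). Huang (2026) obtained minimax rates in that setting. These analyses begin with a specified covariate law or regularity. To our knowledge, the set of rates attainable as the path ranges over all continuous functions has not been determined.

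We determine this set for $d\ge2$, Gaussian errors, and random observation times. No continuous covariate attains $\varepsilon_n$. Each sample size needs oscillation at its own time scale, and one bounded function cannot oscillate strongly at all scales. The resulting loss is described exactly by a series test, and the test for almost every time differs from the test for every time.

Section 2 describes the covariates and the estimator that attain the bounds. Section 3 states the main theorems, and Section 4 treats smoother covariates. Section 5 discusses the results. The regularity conditions and all proofs are in the Appendix.

## 2. PULSE COVARIATES AND A TWO-STAGE ESTIMATOR

A rough calculation motivates the construction. Let $nw^{2\beta+3}=1$. A pulse in $Z_l$ of width $w$ and height $A$ reveals $a_l$ at that place with error $w^\beta/A$. Interpolating between pulses a distance $h$ apart costs $h^\beta$. The two errors balance when the pulses occupy a fraction $w/h=A^{1/\beta}$ of the time axis. Such a train of pulses has squared $L^2$ norm of order $A^{2+1/\beta}$ and $L^1$ norm of order $A^{1+1/\beta}$. These are the exponents in our two tests.

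### 2.1 The Covariates

Fix a large integer $B\ge d$, and put $\vartheta=2\beta/(2\beta+1)$ and $w_j=B^{-j}$. The *cells* of generation $j$ are the intervals $[kw_j,(k+1)w_j)$, $k\ge0$. Given integers $N_j\ge B$, let $h_j=N_jw_j$. We assign the $k$th cell to covariate $l\in\{2,\dots,d\}$ when $k\equiv l-1 \pmod{N_j}$.

Let $\pi\in C_c^\infty(0,1)$ be nonzero with $|\pi|\le1$. For a cell $Q$ of generation $j$ with left endpoint $t_Q$, write $\pi_Q(t)=\pi\{(t-t_Q)/w_j\}$. We use two kinds of pulse, both with integral zero:

- A *two-sided* pulse has $\int\pi=0$ and $v_Q=\pi_Q$.
- A *one-sided* pulse has $\pi\ge0$ and $v_Q(t)=\pi_Q(t)-N_j^{-1}\pi\{(t-t_Q)/h_j\}$.

A *pulse covariate* has the form

$$Z_l=\sum_{j\ge j_0}G_{j,l},\qquad G_{j,l}=\sum_Q c_Qv_Q,\qquad l=2,\dots,d,\tag{3}$$

where $Q$ runs over the cells of generation $j$ assigned to $l$. We require two properties.

(P1) The series converge uniformly on $[0,1]$, and $(\beta+1)h_j\le1/2$ for $j\ge j_0$.

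(P2) There are positive functions $\alpha_j$, constant on the cells of generation $j$, such that $|c_Q|\in\{0,\alpha_j(Q)\}$ and $(8B^\vartheta)^{-1}\le\alpha_{j+1}/\alpha_j\le 8B^\vartheta$. For one-sided pulses, each $\alpha_j$ is a constant.

The amplitudes $c_Q$ are specified in the Appendix.

### 2.2 The Estimator

Let $n_j=B^{j(2\beta+3)}$. When $n_j\le n<n_{j+1}$, we use generation $j$ and the first $n_j$ observations.

In the first stage, divide $[0,1]$ into $\lceil n_j^{1/2}\rceil$ equal bins. Let $\widehat X$ be the mean response in each bin, and 0 in an empty bin. For smooth $\psi$ supported in $(0,1)$, integration by parts in (1) gives

$$T(\psi):=\int\psi\,\gamma^T\mathbf a=\int\{-\psi'X+\psi\, g[X]\}.\tag{4}$$

Let $\widehat T(\psi)$ be the last integral with $\widehat X$ in place of $X$. This weak form is a known device in estimation for differential equations (see Brunel, Clairon, and d'Alché-Buc 2014).

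In the second stage, fix $t_0\in[0,1]$. Take a window in $[0,1]$ of length $(\beta+1)h_j$ with endpoint $t_0$, lying to the right of $t_0$ if there is room. For each $l\ge2$, select the first β cells in the window that are assigned to $l$. Call this collection $\mathcal Q$.

The functions $1,u,\dots,u^{\beta-1},\pi$ are linearly independent. We can therefore choose $\varphi,\varphi_0\in C_c^\infty(0,1)$ such that

$$\int\varphi\pi=1,\qquad \int\varphi(u)u^k\,du=0,\qquad\int\varphi_0(u)u^k\,du=1_{\{k=0\}}\quad(0\le k<\beta).$$

Put $\varphi_Q(t)=w_j^{-1}\varphi\{(t-t_Q)/w_j\}$ and $\varphi_*(t)=w_j^{-1}\varphi_0\{\pm(t-t_0)/w_j\}$, with the sign that places the support in the window. Find polynomials $\widehat p_2,\dots,\widehat p_d$ of degree less than β from the square linear system

$$\sum_{l=2}^d\int\varphi_QZ_l\,\widehat p_l=\widehat T(\varphi_Q),\qquad Q\in\mathcal Q.\tag{5}$$

The estimator is

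$$\widehat a_l(t_0)=\widehat p_l(t_0)\quad(l\ge2),\qquad \widehat a_1(t_0)=\widehat T(\varphi_*)-\sum_{l=2}^d\int\varphi_*Z_l\,\widehat p_l.\tag{6}$$

## 3. ASYMPTOTIC RESULTS

Throughout, $d\ge2$ and $\beta\ge1$ are integers. The parameter set Θ bounds the unknown initial state and the derivatives of the coefficients of orders $0,\dots,\beta$ (Condition 3 in the Appendix). For a given path γ, define the minimax risks

$$R_n(t)=\inf_{\widehat{\mathbf a}}\sup_\Theta\big\{E|\widehat{\mathbf a}(t)-\mathbf a(t)|^2\big\}^{1/2},\qquad \bar R_n=\inf_{\widehat{\mathbf a}}\sup_\Theta\Big\{E\int_0^1|\widehat{\mathbf a}-\mathbf a|^2\Big\}^{1/2}.$$

Estimators may use the whole path γ. The first theorem limits the total accuracy that one path can deliver over all sample sizes.

**Theorem 1.** Under Conditions 1–4, every covariate path satisfies $\min\{R_n(t),\bar R_n\}\ge c\,\varepsilon_n$ for all $n$ and $t$, and

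$$\sum_{n=1}^\infty\frac1n\left[\int_0^1\Big\{\frac{\varepsilon_n}{R_n(t)}\Big\}^{2+1/\beta}dt+\Big\{\frac{\varepsilon_n}{\bar R_n}\Big\}^{2+1/\beta}\right]\le C.\tag{7}$$

The constants $c>0$ and $C<\infty$ depend on γ only through $\|Z_2\|_\infty$.

From now on, $L_n\ge1$ is an arbitrary nondecreasing sequence. The next theorem shows that the restriction imposed by (7) is exact.

**Theorem 2.** Under Conditions 1–4, the following are equivalent.

(a) $\sum_n n^{-1}L_n^{-2-1/\beta}<\infty$.

(b) For some continuous γ, $\bar R_n=O(\varepsilon_nL_n)$.

(c) For some continuous γ, $R_n(t)=O(\varepsilon_nL_n)$ for almost every $t$.

(d) For some continuous γ, $R_n(t)=O(\varepsilon_nL_n)$ for each $t$ in a set of positive measure.

The exceptional null set in (c) cannot in general be removed.

**Theorem 3.** Under Conditions 1–4, the following are equivalent.

(a) $\sum_n n^{-1}L_n^{-1-1/\beta}<\infty$.

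(b) For some continuous γ, $\sup_{0\le t\le1}R_n(t)=O(\varepsilon_nL_n)$.

(c) For some continuous γ, $R_n(t)=O(\varepsilon_nL_n)$ for each $t$ in an interval of positive length, with constants that may depend on $t$.

If the series diverges, then every γ has a dense $G_\delta$ set of times at which $\limsup_n R_n(t)/(\varepsilon_nL_n)=\infty$.

If only one time is of interest, the loss can be made arbitrarily small, although it cannot be avoided.

**Theorem 4.** Assume Conditions 1–4 and fix $t_0\in(0,1)$. Some continuous γ has $R_n(t_0)=O(\varepsilon_nL_n)$ if and only if $L_n\to\infty$.

In Theorems 2–4, the rates are attained by a pulse covariate and the estimator (6).

*Remark 1.* The rate $\varepsilon_n(\log n)^\kappa$ is attainable exactly in the following ranges.

| Requirement | General β | β = 2, where $\varepsilon_n=n^{-2/7}$ |
|---|---|---|
| One prescribed interior time | $\kappa>0$ | $\kappa>0$ |
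| Integrated risk, or almost every time | $\kappa>\beta/(2\beta+1)$ | $\kappa>2/5$ |
| Every time | $\kappa>\beta/(\beta+1)$ | $\kappa>2/3$ |

For example, when $\beta=2$, a suitable covariate gives $n^{-2/7}(\log n)^{1/2}$ at almost all times. Yet every covariate fails to give this rate on a dense set of times.

*Remark 2.* Theorem 1 shows that the rate $n^{-\beta/(2\beta+1)}$ of Chen and Wu (2008a) cannot hold uniformly over Θ, whatever the estimator and covariate. Apart from the singular matrix, the discrepancy comes from their term $\mathbf D_{n2}$, which carries the noise of the estimated derivative. The order they give for its variance accounts only for the summands with $i=i'$.

## 4. SMOOTHER COVARIATES

Covariates in biomedical applications often have some smoothness. For $0<s<1$, let $H^s$ be the Sobolev space of functions $Z\in L^2(0,1)$ with

$$\int_0^1\!\!\int_0^1\frac{|Z(t)-Z(u)|^2}{|t-u|^{1+2s}}\,dt\,du<\infty.$$

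Within this class the loss is a power of $n$, and an exact test again exists.

**Theorem 5.** Assume Conditions 1–4 and let $0<s<1$. Some continuous γ with components in $H^s$ has $\bar R_n=O(\varepsilon_nL_n)$ if and only if

$$\sum_n n^{-1+2s/(2\beta+3)}L_n^{-2-1/\beta}<\infty.\tag{8}$$

The same test applies to the requirement that $R_n(t)=O(\varepsilon_nL_n)$ for almost every $t$.

For $\beta=2$, the rate $n^{-(10-4s)/35}(\log n)^\kappa$ is thus attainable in $H^s$ exactly when $\kappa>2/5$. A Lipschitz covariate belongs to $H^s$ for every $s<1$. It therefore cannot give $\bar R_n=O(n^{-\eta})$ for any $\eta>6/35$. This includes a covariate that itself solves a smooth differential equation, as the T-cell concentration does in the simulations of Chen and Wu (2008a).

## 5. SUMMARY AND DISCUSSION

We have characterized the rates $\varepsilon_nL_n$, with $L_n$ nondecreasing, that a continuous covariate can support in model (1)–(2). The test for almost every time reflects the finite $L^2$ norm of the covariate. The test for every time reflects the fact that its local averages cannot decrease without bound.

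Several ideas have precedents in analysis.

1. The contrast between square summability almost everywhere and summability at special points parallels the theorem of Bourgain (1993) on the radial variation of positive harmonic functions. Our Lemma 2 is proved directly, using the decomposition of Calderón and Zygmund (1952).
2. The variable window in the proof of Theorem 1 resembles the partitions used for one-dimensional eigenvalue inequalities (Weidl 1996).
3. The construction for Theorem 2 is in the spirit of de Leeuw, Kahane, and Katznelson (1977), who showed that the Fourier coefficients of a continuous function can dominate any square-summable sequence.

The results have limits. The upper bounds assume that β and the entire covariate path are known, as they would be for a designed input. We have not optimized constants and make no claim about small samples. The covariate must also be the same for all $n$. If it may be redesigned for each sample size, then Lemma 4, applied to a single generation with $N_j=B$ and unit amplitudes, gives the rate $\varepsilon_n$.

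## APPENDIX: PROOFS OF THEOREMS

We use the following conditions.

1. The $t_i$ are iid with density $f$ on $[0,1]$. The $e_i$ are iid standard normal and independent of the $t_i$. Both $f$ and σ are bounded and bounded away from 0.
2. The function $g$ is known and twice continuously differentiable, with $g'$ and $g''$ bounded.
3. For a fixed $M>|g(0)|$, the set Θ consists of all $(X(0),\mathbf a)$ with $|X(0)|\le M$, $a_l\in C^\beta[0,1]$, and $\|a_l^{(k)}\|_\infty\le M$ for all $l$ and $0\le k\le\beta$.
4. The path γ is continuous, nonrandom, known, and independent of $n$. Also $d\ge2$ and $Z_1\equiv1$.

Constants $c,C>0$ may change from line to line. They never depend on $n$, on the time point, or on the element of Θ. Put $r_n=n^{-1/(2\beta+3)}$, so that $\varepsilon_n=r_n^\beta$. The triangle inequality gives $|R_n(t)-R_n(t')|\le M\sqrt d\,|t-t'|$, so $R_n(\cdot)$ is continuous.

For the lower bounds, let $Z$ be a bounded, compactly supported extension of $Z_2$ to ℝ. Except in Theorem 5, we extend by zero. Write $\langle Z\rangle_I$ for the average of $Z$ over $I$, and $\chi_r=r^{-1}\chi(\cdot/r)$ for any kernel χ.

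Fix a smooth even probability density $K$ supported in $[-1,1]$, and let $H(u)=1_{\{u\ge0\}}-\int_{-\infty}^uK$. Define the sublinear operator

$$D_rV=|H_r*V|+\sum_{k=1}^{\beta+1}\big|(K^{(k)})_r*V\big|.$$

Each of the kernels $H,K',\dots,K^{(\beta+1)}$ has support in $[-1,1]$, bounded variation, and integral zero. Its Fourier transform is therefore $O(\min\{|\xi|,|\xi|^{-1}\})$. Plancherel's identity gives, for $0\le s<1$,

$$\sum_{j}\|D_{2^{-j}}V\|_2^2\le C\|V\|_2^2,\qquad \sum_n\frac{r_n^{-2s}}{n}\|D_{r_n}V\|_2^2\le C_s\int|\xi|^{2s}|\mathcal FV(\xi)|^2d\xi.\tag{A.1}$$

For the second bound, group the $n$ with $2^{-j-1}<r_n\le2^{-j}$. The sum of $1/n$ over each group is bounded.

Call an interval $W\subset\mathbb R$ of length $h\le1$ *$r$-flat* if either $h\le r$ or

$$h^{2\beta}\int_W(D_rZ)^2\le r^{2\beta+1}.\tag{A.2}$$

**Lemma 1.** (a) If an $r_n$-flat interval $W$ has midpoint $t\in[0,1]$, then $R_n(t)\ge c|W|^\beta$.

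(b) If $[0,1]$ is cut into $N$ equal intervals and at least half are $r_n$-flat, then $\bar R_n\ge cN^{-\beta}$.

*Proof.* Let $r=r_n$, and let $W$ be $r$-flat with length $h$. Take a smooth $b_2\ge0$ supported in the interior of $W$ and equal to $h^\beta$ on its middle half, with $\|b_2^{(k)}\|_\infty\le Ch^{\beta-k}$ for $k\le\beta$. We construct $b_1$, also supported in the interior of $W$ and obeying the same derivative bounds, such that

$$F(t)=\int_{-\infty}^t(b_1+b_2Z)\quad\text{vanishes off }W,\qquad\|F\|_2^2\le Cr^{2\beta+3}.\tag{A.3}$$

If $h\le r$, take $b_1=-b_2\int b_2Z/\int b_2$. Then $|F|\le Ch^{\beta+1}1_W$, and (A.3) follows.

If $h>r$, put $Z^\circ=K_r*Z$ and $y_k=r^k(Z^\circ)^{(k)}=(K^{(k)})_r*Z$. Because $ry_k'=y_{k+1}$, (A.2) gives, for $1\le k\le\beta$,

$$\sup_Wy_k^2\le\frac1h\int_Wy_k^2+2\int_W|y_ky_k'|\le\frac2r\int_W(y_k^2+y_{k+1}^2)\le2(r/h)^{2\beta}.$$

Hence $|(Z^\circ)^{(k)}|\le\sqrt2\,h^{-k}$ on $W$. Set

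$$b_1=-b_2(Z^\circ+z),\qquad z=\int b_2(Z-Z^\circ)\Big/\int b_2.$$

Since $|Z^\circ+z|\le3\|Z\|_\infty$, Leibniz's rule gives the derivative bounds. The choice of $z$ makes $F$ vanish off $W$.

The function $U=rH_r*Z$ satisfies $U'=Z-Z^\circ$ and $|U|\le rD_rZ$. Integrating by parts,

$$F(t)=b_2(t)U(t)-\int_{-\infty}^tb_2'U-z\int_{-\infty}^tb_2,\qquad |z|\int b_2=\Big|\int b_2'U\Big|.$$

The Cauchy–Schwarz inequality gives $\|F\|_2\le Ch^\beta\|U\|_{L^2(W)}$. Together with (A.2), this proves (A.3).

Now start from $X(0)=0$ and $\mathbf a=(g(0),0,\dots,0)^T$. Perturb $(X(0),a_1,a_2)$ by $c_0(F(0),b_1,b_2)$. In case (b), where $F(0)=0$, make or omit this perturbation separately on each flat interval. For a small constant $c_0$, all the resulting parameters lie in Θ.

Adding one perturbation changes the solution by a function $u$ with

$$|u(t)|\le c_0|F(t)|+\|g'\|_\infty\int_0^t|u|.$$

By Gronwall's inequality, $\|u\|_{L^2(0,1)}\le C\|F\|_2$. The Kullback–Leibler divergence between the two laws of the data is therefore $n\int u^2f/(2\sigma^2)\le Cnr^{2\beta+3}=C$.

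We use Assouad's lemma (Tsybakov 2009, thm. 2.12): if laws are indexed by $\{0,1\}^m$ and neighbors have divergence at most $C$, then every estimator of the index has maximal expected Hamming error at least $me^{-C}/4$. In (a), $m=1$ and the two values of $a_2(t)$ differ by $c_0h^\beta$. In (b), $m\ge N/2$ and the perturbations of $a_2$ have disjoint supports and squared norms at least $cN^{-2\beta-1}$. Both claims follow. ∎

The next lemma shows that, in the absence of flat intervals, some local average of $Z$ must drop.

**Lemma 2.** Let $\nu=\beta+3$. There are $c>0$ and $m_0\ge2$ with the following property. Let $m\ge m_0$ be an integer, and let $I\subset[0,1]$ be a dyadic interval of length $2^{-i}$. Suppose that, for each $j=i+m+2,\dots,i+2m+1$, no dyadic subinterval of $I$ of length $2^{m-j}$ is $2^{-j}$-flat. Then some dyadic $I'\subset I$ of length $2^{-i-\nu m}$ satisfies

$$\langle Z\rangle_{I'}\le\langle Z\rangle_I-c\,m\,2^{-m(\beta+1)}.$$

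*Proof.* Condition (A.2) is invariant under a common rescaling of time and $r$, so we may take $I=[0,1)$ and $i=0$. Put $\rho=2^{-m}$ and $\lambda=\rho^\beta$.

Consider the pairs $(r,W)$ in which $r=2^{-j}$ with $m+2\le j\le2m+1$, and $W\subset[1/4,3/4)$ is dyadic of length $r/\rho$. Give each pair the weight $|W|$. The total weight is $m/2$. For every pair, the $r$-neighborhood of $W$ lies in $I$, and by hypothesis

$$\|D_rZ\|_{L^2(W)}>r^{1/2}\lambda.\tag{A.4}$$

Let $\bar Z$ be the step function obtained by averaging $Z$ over the dyadic subintervals of $I$ of length $\rho^\nu$. Put

$$P=(\bar Z-\min_I\bar Z)1_I\ge0,\qquad\delta=\int P=\langle Z\rangle_I-\min_I\bar Z.$$

We must show that $\delta\ge cm\rho\lambda$. Since $m\rho\le1$, we may assume $\delta\le\lambda$.

The function $V=(Z-\bar Z)1_I$ has a primitive bounded by $2\|Z\|_\infty\rho^\nu$. The kernels have bounded variation and $r\ge\rho^2/2$, so $D_rV\le C\rho^\nu/r\le C\rho\lambda$. For large $m_0$, it follows that

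$$\|D_rV\|_{L^2(W)}\le C\rho^{1/2}r^{1/2}\lambda\le r^{1/2}\lambda/3.\tag{A.5}$$

Let $J$ range over the maximal dyadic subintervals of $I$ with $\langle P\rangle_J>\lambda$. Then $\sum|J|\le\delta/\lambda$ and $\langle P\rangle_J\le2\lambda$. Write $P=P_0+\sum_JP_J$, where $P_J=(P-\langle P\rangle_J)1_J$. We have

$$0\le P_0\le2\lambda,\qquad\|P_0\|_2^2\le2\lambda\delta,\qquad\int P_J=0,\qquad\|P_J\|_1\le4\lambda|J|.$$

The kernels annihilate constants. By (A.4) and (A.5), every pair is therefore of at least one of three types:

(i) $\|D_rP_0\|_{L^2(W)}>r^{1/2}\lambda/3$;

(ii) $W$ is within distance $r$ of some $J$ with $|J|>r$;

(iii) $\sum_{|J|\le r}\|D_rP_J\|_{L^2(W)}>r^{1/2}\lambda/3$.

A pair of type (i) has weight at most $9\rho^{-1}\lambda^{-2}\|D_rP_0\|_{L^2(W)}^2$. By (A.1), these weights sum to at most $C\delta/(\rho\lambda)$.

For type (ii), a given $J$ and $r$ account for weight at most $|J|+4r/\rho$. Summing over the at most $m$ values of $r<|J|$ gives at most $m|J|+4|J|/\rho\le5|J|/\rho$. The total is at most $5\delta/(\rho\lambda)$.

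For type (iii), each kernel χ satisfies $\|\chi_r(\cdot-u)-\chi_r\|_2^2\le C|u|/r^2$. Since $\int P_J=0$, Minkowski's inequality gives

$$\|D_rP_J\|_2\le Cr^{1/2}\lambda\,(|J|/r)^{3/2}.$$

If $|J|\le r$, then $D_rP_J$ is supported in an interval of length at most $3r$, which meets at most two of the intervals $W$. At scale $r$ there are thus at most $C\sum_{|J|\le r}(|J|/r)^{3/2}$ pairs of type (iii). Their weight, summed over all scales, is at most

$$\frac C\rho\sum_J|J|\sum_{r\ge|J|}(|J|/r)^{1/2}\le\frac{C\delta}{\rho\lambda}.$$

Adding the three bounds gives $m/2\le C\delta/(\rho\lambda)$. ∎

The remaining two lemmas concern the estimator. In both, $n=n_j$, $w=w_j$, and $h=h_j$, so that $nw^{2\beta+3}=1$.

**Lemma 3.** Let ψ be smooth and supported in a subinterval of $(0,1)$ of length $w$, with $|\psi|\le C/w$ and $|\psi'|\le C/w^2$. Then $E\{\widehat T(\psi)-T(\psi)\}^2\le Cw^{2\beta}$.

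*Proof.* The solutions $X$ are bounded and Lipschitz, uniformly over Θ. Write $\widehat X=X+\zeta+\xi$, where ξ is the mean measurement error in the bin, and $\xi=0$ in an empty bin.

Each bin count $N$ is binomial with mean at least $c\sqrt n$. Thus $P(N=0)\le e^{-c\sqrt n}$ and $E(N^{-k};N>0)\le Cn^{-k/2}$ for $k=1,2$. Consequently,

$$E\zeta(t)^2\le Cn^{-1},\qquad E\xi(t)^2\le Cn^{-1/2},\qquad E\xi(t)^4\le Cn^{-1}.$$

By Condition 2,

$$\widehat T(\psi)-T(\psi)=\int\{-\psi'+\psi g'[X]\}\xi+O\Big(\int(|\psi'|+|\psi|)|\zeta|+\int|\psi|\xi^2\Big).$$

The remainder has root mean square at most $Cw^{-1}n^{-1/2}\le Cw^\beta$. The first integral involves at most $Cw\sqrt n$ bins. Given the design, the values of ξ in these bins are independent and centered. The second moment of that integral is therefore at most

$$Cw\sqrt n\,(w^{-2}n^{-1/2})^2\,n^{-1/2}=C/(nw^3)=Cw^{2\beta}.\qquad∎$$

**Lemma 4.** Let $B$ be sufficiently large, depending only on β, $d$, π, and φ. For any pulse covariate with $c_Q\ne0$ for all $Q\in\mathcal Q$, system (5) has a unique solution, and

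$$\sup_\Theta\big\{E|\widehat{\mathbf a}(t_0)-\mathbf a(t_0)|^2\big\}^{1/2}\le C\Big(h^\beta+\frac{w^\beta}{\min_{Q\in\mathcal Q}|c_Q|}\Big).$$

Here $C$ depends on the $c_Q$ and the $N_k$ only through $\max_l\|Z_l\|_\infty$.

*Proof.* Assume $\eta:=8B^{\vartheta-1}\le1/2$. Until $B$ is fixed, constants depend only on β, $d$, π, and φ.

Let $Q\in\mathcal Q$ be assigned to $l(Q)$. For $0\le i<\beta$, put $\psi_i(t)=\varphi_Q(t)\{(t-t_Q)/w\}^i$. Then $\int\psi_i=0$, $\|\psi_i\|_1\le C$, and $\|\psi_i'\|_1\le C/w$. We bound the contribution of each generation $k$ to $\int\psi_iZ_l$, using (P2).

- If $k<j$, then $|G_{k,l}'|\le C(8B^\vartheta)^{j-k}|c_Q|/w_k$ on $Q$. Since $\int\psi_i=0$, we get $|\int\psi_iG_{k,l}|\le C\eta^{j-k}|c_Q|$.
- If $k>j$, the pulses in $G_{k,l}$ have disjoint supports and integral zero. Hence $|\int_{t_Q}^tG_{k,l}|\le C(8B^\vartheta)^{k-j}|c_Q|w_k$ for $t\in Q$. Integration by parts gives $|\int\psi_iG_{k,l}|\le C\eta^{k-j}|c_Q|$.
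- If $k=j$, then $|G_{j,l}-1_{\{l=l(Q)\}}c_Q\pi_Q|\le|c_Q|/N_j\le\eta|c_Q|$ on $Q$.

Summing over $k$ gives

$$\Big|\int\psi_i\{Z_l-1_{\{l=l(Q)\}}c_Q\pi_Q\}\Big|\le C\eta|c_Q|.$$

Now expand any $y\in C^\beta$ about $t_Q$, and use $w\le h/B$ and $\int\varphi\pi=1$. This yields

$$\Big|\int\varphi_QZ_ly-1_{\{l=l(Q)\}}c_Qy(t_Q)\Big|\le C\eta|c_Q|\max_{i<\beta}h^i|y^{(i)}(t_Q)|+C\|Z_l\|_\infty\|y^{(\beta)}\|_\infty w^\beta.\tag{A.6}$$

For polynomials $\mathbf p=(p_2,\dots,p_d)$ of degree less than β, put $\|\mathbf p\|=\max_{l,i}h^i|p_l^{(i)}(t_0)|$. For each $l$, the β nodes $t_Q$ have spacing $h$ and lie within $(\beta+1)h$ of $t_0$. Lagrange interpolation gives $\max_Q|p_{l(Q)}(t_Q)|\ge c\|\mathbf p\|$. Also, $h^i|p_l^{(i)}(t_Q)|\le C\|\mathbf p\|$. The last term of (A.6) vanishes for such polynomials. We may therefore fix $B$ so large that

$$\max_{Q\in\mathcal Q}\frac1{|c_Q|}\Big|\sum_{l\ge2}\int\varphi_QZ_lp_l\Big|\ge c\|\mathbf p\|\quad\text{for all }\mathbf p.\tag{A.7}$$

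In particular, (5) is nonsingular.

Next let $p_l$ be the Taylor polynomial of $a_l$ at $t_0$ of degree $\beta-1$. In the window, $h^i|(a_l-p_l)^{(i)}|\le Ch^\beta$ for $i\le\beta$. By (4) and (5),

$$\sum_{l\ge2}\int\varphi_QZ_l(\widehat p_l-p_l)=(\widehat T-T)(\varphi_Q)+\int\varphi_Qa_1+\sum_{l\ge2}\int\varphi_QZ_l(a_l-p_l).$$

By Lemma 3, the vanishing moments of φ, and (A.6), the right side has root mean square at most $C(w^\beta+|c_Q|h^\beta)$. Then (A.7) gives the asserted bound for $\|\widehat{\mathbf p}-\mathbf p\|$, and hence for $\widehat a_2,\dots,\widehat a_d$. Finally,

$$\widehat a_1(t_0)-a_1(t_0)=(\widehat T-T)(\varphi_*)+\Big\{\int\varphi_*a_1-a_1(t_0)\Big\}+\sum_{l\ge2}\int\varphi_*Z_l(a_l-\widehat p_l).$$

The first two terms have root mean square at most $Cw^\beta$. The last is bounded by $C(h^\beta+\|\widehat{\mathbf p}-\mathbf p\|)$. ∎

### Proof of Theorem 1

Intervals of length at most $r_n$ are $r_n$-flat, so the first assertion follows from Lemma 1.

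Fix $n$, write $r=r_n$, and let μ be the measure with density $(D_rZ)^2$. We show that

$$\int_0^1\Big\{\frac{\varepsilon_n}{R_n(t)}\Big\}^{2+1/\beta}dt+\Big\{\frac{\varepsilon_n}{\bar R_n}\Big\}^{2+1/\beta}\le C\big\{r^{2\beta+1}+\mu(\mathbb R)\big\}.\tag{A.8}$$

Inequality (7) then follows from (A.1) with $s=0$.

Let $h(t)$ be the largest $h\le1$ for which the interval of length $h$ centered at $t$ satisfies (A.2). By Lemma 1(a), the integrand in (A.8) is at most $C\{r/h(t)\}^{2\beta+1}$.

Call a dyadic interval $J$ *heavy* if $|J|^{2\beta}\mu(J)\ge r^{2\beta+1}/2$. Since μ is finite, the lengths of heavy intervals are bounded below. Each heavy interval therefore contains a minimal one. The family $\mathcal J$ of minimal heavy intervals is disjoint.

If $h(t)<1$, equality holds in (A.2). The centered interval is covered by at most two dyadic intervals of a common length in $[h(t),2h(t))$, and one of these is heavy. Hence some $J\in\mathcal J$ has $|J|+\operatorname{dist}(t,J)\le5h(t)$. It follows that

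$$\int_0^1\frac{dt}{h(t)^{2\beta+1}}\le1+C\sum_{J\in\mathcal J}\int_{\mathbb R}\frac{dt}{\{|J|+\operatorname{dist}(t,J)\}^{2\beta+1}}\le1+C\sum_{J\in\mathcal J}|J|^{-2\beta}\le1+\frac{C\mu(\mathbb R)}{r^{2\beta+1}}.$$

This bounds the first term of (A.8).

For the second term, let $N$ be the least positive integer with $(rN)^{2\beta+1}\ge2\mu(\mathbb R)$, and cut $[0,1]$ into $N$ equal intervals. An interval that is not $r$-flat has μ-measure exceeding $r^{2\beta+1}N^{2\beta}$, so there are at most $N/2$ of them. By Lemma 1(b), the second term is at most $C(rN)^{2\beta+1}\le C\{r^{2\beta+1}+\mu(\mathbb R)\}$. ∎

### Proof of Theorem 2

Theorem 1 gives (b)⇒(a). It also shows that $\sum_nn^{-1}\{\varepsilon_n/R_n(t)\}^{2+1/\beta}<\infty$ for almost every $t$, which gives (d)⇒(a). Clearly (c)⇒(d). It remains to construct, under (a), a covariate satisfying (b) and (c).

*Step 1: Heights and spacings.* This step also serves Theorems 3 and 5. Let either $\omega=2$ and $0\le s<1$, or $\omega=1$ and $s=0$. Suppose that

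$$\sum_nn^{-1}r_n^{-2s}L_n^{-\omega-1/\beta}<\infty.$$

Fix $B$ as in Lemma 4, and so large that $4\|\pi'\|_\infty B^{\vartheta-1}\le1$. By monotonicity of $L_n$, the series $\sum_jw_j^{-2s}L_{n_j}^{-\omega-1/\beta}$ converges. Choose $\tau_j\downarrow0$, with $\tau_j\le1$ and $\tau_{j+1}\ge\tau_j/2$, so slowly that this series still converges when $L_{n_j}$ is replaced by $\tau_jL_{n_j}$. Define

$$A_j=\sup_{k\ge1}\frac{B^{-\vartheta|j-k|}}{\tau_kL_{n_k}},\qquad N_j=\lceil A_j^{-1/\beta}\rceil.$$

Because $\vartheta(\omega+1/\beta)>2s$, we have

$$B^{-\vartheta}\le\frac{A_{j+1}}{A_j}\le B^\vartheta,\qquad\tau_jA_j\ge\frac1{L_{n_j}},\qquad\sum_jw_j^{-2s}\frac{A_j^\omega}{N_j}\le\sum_jw_j^{-2s}A_j^{\omega+1/\beta}<\infty.\tag{A.9}$$

In particular, $A_j\to0$. Also $A_j\ge cB^{-\vartheta j}$, so $h_j\to0$. Choose $j_0$ so that $A_j\le1$, $N_j\ge B$, and $(\beta+1)h_j\le1/2$ for $j\ge j_0$. For these $j$,

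$$A_jN_j\le2,\qquad h_j^\beta\le2^\beta w_j^\beta L_{n_j},\qquad 2\|\pi'\|_\infty\sum_{j_0\le k<j}\frac{A_k}{w_k}\le\frac{A_j}{w_j}.\tag{A.10}$$

Note also that $w_j^\beta L_{n_j}\le B^\beta\varepsilon_nL_n$ when $n_j\le n<n_{j+1}$.

*Step 2: A continuous covariate.* Take $\omega=2$ and two-sided pulses. For the present theorem $s=0$. Put

$$S_{j_0,l}=0,\qquad S_{j+1,l}=S_{j,l}+A_j\sum_Q\pi_Q,$$

where $Q$ runs over the cells of generation $j$ assigned to $l$. These sums may be unbounded, so we damp later pulses wherever the earlier sums have become large. Let $Q_k(t)$ be the cell of generation $k$ containing $t$, and define

$$x_j(t)=1+\max_{j_0\le k\le j}\ \max_l\ \sup_{Q_k(t)}|S_{k,l}|.$$

This function is constant on the cells of generation $j$. It satisfies $x_j\le x_{j+1}\le x_j+1\le2x_j$ and $|S_{j+1,l}|\le x_j$. Set $\alpha_j=\tau_jA_jx_j^{-2}$ and $c_Q=\alpha_j(Q)$. Then (P2) holds, and

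$$Z_l=\sum_{j\ge j_0}\tau_jx_j^{-2}(S_{j+1,l}-S_{j,l}).$$

Summation by parts gives, at every point and for every $m>j_0$,

$$\Big|\sum_{j_0\le j<m}x_j^{-2}(S_{j+1,l}-S_{j,l})\Big|\le x_m^{-2}|S_{m,l}|+\sum_{j_0\le j<m}(x_j^{-2}-x_{j+1}^{-2})x_j\le1+\int_1^\infty\frac{2\,dx}{x^2}=3.$$

Since $\tau_j\downarrow0$, Dirichlet's test shows that the series for $Z_l$ converges uniformly. Its terms are smooth, because each pulse is supported inside a cell on which $x_j$ is constant. Thus (P1) holds and γ is continuous.

*Step 3: The risk.* Let $S^*=\sup_{k,l}|S_{k,l}|$. By (A.10), $S_{k,l}$ has Lipschitz constant at most $A_j/w_j$ whenever $k\le j$. So if $|t-t_0|\le(\beta+1)h_j$ and $k\le j$, then

$$\sup_{Q_k(t)}|S_{k,l}|\le|S_{k,l}(t)|+A_k\le S^*(t_0)+(\beta+1)A_jN_j+1.$$

Hence $x_j\le C\{1+S^*(t_0)\}$ throughout the window. Lemma 4, (A.9), and (A.10) give, for $n\ge n_{j_0}$,

$$\sup_\Theta\big\{E|\widehat{\mathbf a}(t_0)-\mathbf a(t_0)|^2\big\}^{1/2}\le C\{1+S^*(t_0)\}^2\,\varepsilon_nL_n.$$

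Both (b) and (c) follow once we show that $S^*\in L^4(0,1)$.

Fix $l$. Let $\Omega_j$ be the union of the cells of generation $j$ in $[0,1)$ assigned to $l$. Let $\mathbb E_k$ denote averaging over the cells of generation $k$. The function $\Delta_j=S_{j+1,l}-S_{j,l}$ satisfies $\mathbb E_j\Delta_j=0$, so

$$\Delta_j=\sum_{i\ge0}\Delta_{j,i},\qquad\Delta_{j,i}=(\mathbb E_{j+i+1}-\mathbb E_{j+i})\Delta_j,\qquad|\Delta_{j,i}|\le CB^{-i}A_j1_{\Omega_j}.$$

For each $i$, the sequence $(\Delta_{j,i})_j$ consists of martingale differences. The $L^4$ norm of the maximal function of a martingale is at most a constant times that of its square function (Burkholder 1973). Summing over $i$ gives

$$\Big\|\sup_k|S_{k,l}|\Big\|_4^4\le C\Big\|\sum_jA_j^21_{\Omega_j}\Big\|_2^2\le C\sum_{j\le k}A_j^2A_k^2\,|\Omega_j\cap\Omega_k|.$$

Counting cells shows that $|\Omega_j\cap\Omega_k|\le(2/N_j)(N_k^{-1}+B^{j-k})$ for $j\le k$. The last sum is therefore finite, by (A.9) and $A_k\le1$. ∎

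### Proof of Theorem 3

*Sufficiency.* Assume (a). Apply Step 1 above with $\omega=1$, $s=0$, and one-sided pulses. Put

$$S_{j_0,l}=0,\qquad S_{j+1,l}=S_{j,l}+A_j\sum_Q\epsilon_Qv_Q,$$

where $\epsilon_Q=-1$ if $S_{j,l}(t_Q)\ge0$, and $\epsilon_Q=1$ otherwise.

By (A.10), $S_{j,l}$ varies by at most 1 on $Q$. If $|S_{j,l}(t_Q)|\ge2$, adding $A_j\epsilon_Q\pi_Q$ does not increase its absolute value anywhere. Otherwise the result is at most 4 in absolute value on $Q$. The remaining terms $A_j\epsilon_Q(v_Q-\pi_Q)$ have disjoint supports and size at most $A_j/N_j$. Therefore

$$\|S_{j+1,l}\|_\infty\le\max\{\|S_{j,l}\|_\infty,4\}+A_j/N_j.$$

By (A.9), the $S_{j,l}$ are uniformly bounded.

Set $\alpha_j=\tau_jA_j$ and $c_Q=\epsilon_Q\alpha_j$. Dirichlet's test gives (P1), and (P2) follows from (A.9). Lemma 4 bounds the risk by $C\varepsilon_nL_n$, uniformly in $t_0$. This proves (b), which implies (c).

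*Necessity.* The sets

$$\mathcal T_k=\{t:R_n(t)\le k\varepsilon_nL_n\text{ for all }n\},\qquad k=1,2,\dots,$$

are closed. We show that (a) holds if some $\mathcal T_k$ contains a dyadic interval $I_0$. If (a) fails, every $\mathcal T_k$ is then nowhere dense. Baire's theorem gives the last assertion of Theorem 3, and with it (c)⇒(a).

Let $\Lambda_j=L_n$ for $n=2^{j(2\beta+3)}$. By Lemma 1(a), there is a constant $C_1$ such that every $2^{-j}$-flat subinterval of $I_0$ has length less than $C_12^{-j}\Lambda_j^{1/\beta}$.

For large $i$, let $z_i$ be the smallest average of $Z$ over a dyadic subinterval of $I_0$ of length $2^{-i}$. The sequence $z_i$ is nonincreasing and bounded.

For a large integer $u$, let $m=m(u)$ be the least integer with $m\ge m_0$ and $2^m\ge C_1\Lambda_{2^{u+1}}^{1/\beta}$. If $2^u\le i\le2^{u+1}-\nu m$, then Lemma 2 applies to an interval attaining $z_i$, and gives

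$$z_i-z_{i+\nu m}\ge c\,m\,2^{-m(\beta+1)}.$$

When $\nu m\le2^u$, we can apply this $\lfloor2^u/(\nu m)\rfloor$ times in succession, and obtain

$$2^u2^{-m(\beta+1)}\le C(z_{2^u}-z_{2^{u+1}}).$$

When $\nu m>2^u$, the left side is at most $2^u2^{-2^u/\nu}$. Both bounds are summable in $u$. Since $2^{m(u)}\le C\Lambda_{2^{u+1}}^{1/\beta}$, we conclude that

$$\sum_u2^u\Lambda_{2^{u+1}}^{-1-1/\beta}<\infty.$$

By monotonicity, $\sum_j\Lambda_j^{-1-1/\beta}<\infty$, and this in turn gives (a). ∎

### Proof of Theorem 4

Fix $N\ge1$. Since $Z$ is continuous at $t_0$ and the kernels have integral zero, the supremum of $D_rZ$ over $[t_0-Nr,t_0+Nr]$ tends to 0 as $r\to0$. The interval of length $Nr$ centered at $t_0$ is therefore $r$-flat for small $r$. Lemma 1(a) gives $\liminf_nR_n(t_0)/\varepsilon_n\ge cN^\beta$. As $N$ is arbitrary, $L_n\to\infty$ is necessary.

Conversely, suppose that $L_n\to\infty$. Move the origin of the cells to $t_0$, which does not affect Lemma 4. Use two-sided pulses with

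$$N_j=B,\qquad\alpha_j=\sup_{k\ge1}B^{-\vartheta|j-k|}/L_{n_k},$$

and take $j_0$ large. Then $\alpha_j\to0$. For each $l$, give the first β assigned cells of generation $j$ the amplitude $\alpha_j$, and give all other cells amplitude 0.

Generation $j$ is supported in $[t_0+w_j,\,t_0+\beta Bw_j]$. These intervals have bounded overlap, so (3) converges uniformly. For large $j$, Lemma 4 bounds the risk at $t_0$ by $Cw_j^\beta(1+1/\alpha_j)\le C\varepsilon_nL_n$. ∎

### Proof of Theorem 5

If $Z_2\in H^s$, reflection at the endpoints and a smooth cutoff give a bounded, compactly supported extension $Z\in H^s(\mathbb R)$. Multiply (A.8) by $n^{-1}r_n^{-2s}$ and sum over $n$. The result is finite, by (A.1) and because $2\beta+1>2s$. Hence (8) is necessary for either requirement.

Conversely, assume (8) and use the construction in the proof of Theorem 2, with $\omega=2$ and the given $s$. Continuity and both risk bounds were proved there. It remains to check that $Z_l\in H^s$.

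Restrict each $G_{j,l}$ to $[0,1]$ and extend it by zero, which keeps it smooth. Put $\delta_j=A_jN_j^{-1/2}$. Since $|c_Q|\le A_j$,

$$\|G_{j,l}\|_2+w_j\|G_{j,l}'\|_2\le C\delta_j.$$

By (A.9), the sequence $w_j^{-s}\delta_j$ is square summable. For $w_{k+1}<|u|\le w_k$,

$$w_k^{-s}\|Z_l(\cdot+u)-Z_l\|_2\le Cw_k^{-s}\sum_j\delta_j\min(1,w_k/w_j)\le C\sum_jB^{-\min(s,1-s)|j-k|}\,w_j^{-s}\delta_j.$$

By Young's convolution inequality, the right side is square summable in $k$. Therefore $\int_{-1}^1|u|^{-1-2s}\|Z_l(\cdot+u)-Z_l\|_2^2\,du<\infty$, and $Z_l\in H^s$. ∎
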